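# Sharp thresholds at which wide orthant dependence becomes vacuous, with an application to non-parametric regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the dominant coefficients $g(n)$ may grow before wide orthant dependence (WOD) ceases to restrict the almost sure behavior of a sequence. Every sequence of random variables agrees, from a random index on, with a WOD sequence having the same marginals and coefficients $g$ if and only if $n!\,g(n)$ satisfies the Denjoy–Carleman condition of non-quasi-analyticity. For $g(n)=(\log n)^{\beta n}$ this means $\beta>1$. For the class of stationary sequences the exact condition is $g(n)^{1/n}\to\infty$, and for stationary ergodic sequences it is $\liminf g(n)^{1/n}>e$. For $m$-dependent sequences the critical value of this lower limit is $(e^m/(m+1))^{1/(m+1)}$. We also find the least exponential rate needed for an individual stationary ergodic sequence. Applications concern sums of normal variables and the nearest neighbor estimator.

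**2020 Mathematics Subject Classification:** Primary 60E15; Secondary 60F15, 60G10, 62G08.

**Key words and phrases:** widely orthant dependence, dominant coefficients, Denjoy–Carleman condition, log-optimal mixture, nearest neighbor estimator.

## 1. INTRODUCTION

Consistency theorems in non-parametric regression usually combine a condition on the marginal laws of the errors with a condition on their dependence. A standard setting is the fixed design model

$$Z_{n,k}=R(t_{n,k})+e_k,\qquad 1\le k\le n, \tag{1.1}$$

in which $R(t)$ is estimated by a weighted average of the observations.

A frequently used dependence condition is that of [15]. Call $O=O_1\times\dots\times O_n$ an *orthant* if the $O_k$ are all lower half-lines or all upper half-lines. Half-lines may be open, closed or equal to $\mathbb R$. For a sequence $X=\{X_k,\,k\ge1\}$ with marginal laws $\mu_k$, let $g_X(n)\in[1,\infty]$ be the least constant such that, for all orthants,

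$$\mathbb P\big((X_1,\dots,X_n)\in O\big)\le g_X(n)\,\pi(O),\qquad \pi(O)=\prod_{k=1}^n\mu_k(O_k).$$

The sequence is *WOD with dominant coefficients* $g$ if $g_X(n)\le g(n)$ for all $n$. Throughout, $g:\mathbb N\to[1,\infty)$ is arbitrary, with no monotonicity or regularity assumed.

Earlier work gives growth conditions on $g$ that suffice for particular limit theorems. The strong law for bounded coefficients is proved in [2], and [11] treats polynomial growth. Regression estimators are studied in [13, 16, 17]. Recently, Cherifi, Abdelhak, Benaissa and Mechab [3] stated consistency results under the far weaker condition

$$\sum_{n=1}^\infty g(n)\exp\{-Cn\log^a n\}<\infty\quad\text{for some }a\ge 3/2, \tag{1.2}$$

which admits superexponential coefficients. This suggests a question that does not seem to have been asked: *at what growth rate does WOD stop being an assumption at all?*

Call $Y$ a *finite modification* of $X$ if, on a possibly enlarged probability space, $Y_k$ has the law of $X_k$ for every $k$, and almost surely $Y_k=X_k$ for all large $k$. Such a change preserves all hypotheses on the marginals and all conclusions that ignore finitely many terms. Call $g$ *universal* for a class of sequences if every member of the class has a finite modification that is WOD with coefficients $g$.

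In this paper, we determine the universal coefficients for arbitrary, stationary and stationary ergodic sequences, and the critical exponential rate for $m$-dependent sequences. Section 2 collects the tools, and Section 3 states these results together with a criterion for individual sequences. Sections 4 and 5 treat almost sure laws and the nearest neighbor estimator. In particular, (1.2) admits coefficients that are universal for all sequences, so it cannot imply consistency. Proofs are given in the appendix.

## 2. LEMMAS

This section introduces the random variables that measure how far a sequence is from satisfying the orthant bounds. Put

$$U_k^-=\mu_k((-\infty,X_k]),\qquad U_k^+=\mu_k([X_k,\infty)).$$

We write $U$ for either sequence. Then $\mathbb P(U_k\le v)\le v$, so $\mathbb E\log(1/U_k)\le1$, and $U_k$ is uniform when $\mu_k$ is continuous. For $v\in[0,1]^n$ and a probability measure $Q$ on $[0,1]^n$ define, with $0/0=0$,

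$$f_v(U)=\prod_{k=1}^n\frac{\mathbb I(U_k\le v_k)}{v_k},\qquad f_Q(U)=\int f_v(U)\,Q(dv).$$

Clearly,

$$f_Q(U)\le\prod_{k=1}^n U_k^{-1}. \tag{2.1}$$

The first lemma is an instance of the optimality condition for log-optimal portfolios [1], known in testing as the numeraire property [10].

**Lemma 2.1.** *For each $n$ and each sign, $\Lambda_n^\pm=\sup_Q\mathbb E\log f_Q(U^\pm)$ is attained and lies in $[0,n]$. Let $K_n^\pm=f_Q(U^\pm)$ for a maximizing $Q$, and let $K_n=\max\{K_n^+,K_n^-\}$. Then $L_n=K_n$ satisfies*

$$\mathbb E\big[L_n^{-1}\,\mathbb I((X_1,\dots,X_n)\in O)\big]\le\pi(O)\quad\text{for every orthant }O. \tag{2.2}$$

The next two lemmas respectively exclude and construct finite modifications.

**Lemma 2.2.** *Suppose $X$ has a finite modification that is WOD with coefficients $g$. Then, for any probability measures $Q_n$ on $[0,1]^n$ and either sign, $f_{Q_n}(U)=\mathcal O(n^2g(n))$ almost surely.*

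**Lemma 2.3.** *Let $L_n$ be positive random variables satisfying (2.2). Suppose that $G(n)>0$ are constants and that almost surely $L_n\le G(n)$ for all large $n$.*

(a) *For every $\epsilon\in(0,1)$ there is a finite modification $Y$ of $X$ with $\mathbb P(Y_k=X_k\text{ for all }k)\ge1-\epsilon$ and $g_Y(n)\le G(n)e^{o(n)}<\infty$.*

(b) *If $G(n)\le e^{-\delta n}g(n)$ for some $\delta>0$ and all large $n$, then $X$ has a finite modification that is WOD with coefficients $g$.*

**Lemma 2.4** ([15]). *If $X$ is WOD with coefficients $g$, then for every real $r$,*

$$\mathbb E\exp\Big\{r\sum_{k=1}^nX_k\Big\}\le g(n)\prod_{k=1}^n\mathbb Ee^{rX_k}.$$

## 3. THRESHOLDS FOR THE DOMINANT COEFFICIENTS

Up to subexponential factors, the coefficients attainable for a given sequence are the almost sure upper bounds of $K_n$.

**Theorem 3.1.** *For any sequence $X$ and any $g$, the following are equivalent:*

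(a) *$X$ has a finite modification $Y$ with $g_Y(n)\le g(n)e^{o(n)}$;*

(b) *$\limsup_{n}n^{-1}\log(K_n/g(n))\le0$ almost surely.*

We now state the main result. Stationarity is meant in the strict sense, and $m$-dependent sequences need not be stationary.

**Theorem 3.2.** (i) *$g$ is universal for all sequences if and only if*

$$\sum_{j=0}^\infty a_j<\infty,\qquad\text{where } a_j=\max_{2^j\le n<2^{j+1}}g(n)^{-1/n}. \tag{3.1}$$

(ii) *$g$ is universal for stationary sequences if and only if $g(n)^{1/n}\to\infty$.*

(iii) *$g$ is universal for stationary ergodic sequences if and only if $\liminf g(n)^{1/n}>e$.*

(iv) *Let $m\ge1$ and $c_m=(e^m/(m+1))^{1/(m+1)}$. Then $g$ is universal for $m$-dependent sequences if $\liminf g(n)^{1/n}>c_m$, and is not if $\liminf g(n)^{1/n}<c_m$.*

*In each part, the sequences showing non-universality can be given any common continuous marginal law.*

**Remark 3.1.** For $2^i\le n<2^{i+1}$ we have

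$$2^{-i-2}a_{i+1}\le\sup_{k\ge n}\frac1{k\,g(k)^{1/k}}\le\sum_{j\ge i}2^{-j}a_j .$$

Summing over $n$ and using $k/e\le(k!)^{1/k}\le k$ shows that (3.1) is equivalent to

$$\sum_{n=1}^\infty\frac{1}{\inf_{k\ge n}(k!\,g(k))^{1/k}}<\infty .$$

This is the Denjoy–Carleman condition for the class of smooth functions with derivative bounds $C^{n+1}n!\,g(n)$ to be non-quasi-analytic [6, Section 1.3]. If $g(n)^{1/n}$ is non-decreasing, it reads $\sum_n 1/(n\,g(n)^{1/n})<\infty$. For example, let

$$g_\beta(1)=g_\beta(2)=1,\qquad g_\beta(n)=(\log n)^{\beta n}\quad(n\ge3).$$

Then $g_\beta$ is universal for all sequences exactly when $\beta>1$, while it satisfies (1.2) for all $\beta,C>0$.

**Remark 3.2.** The simulations in [3] use 1-dependent Gaussian errors with negative correlation at lag one. If that correlation is made positive, then $\mathbb P(X_1>x,X_2>x)/\mathbb P(X_1>x)^2\to\infty$, so the errors are not WOD for any coefficients. Since $c_1=\sqrt{e/2}<1.17$, they still have a finite modification that is WOD with $g(n)=1.17^n$.

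For a stationary ergodic sequence, the best exponential rate can be identified. Let

$$\gamma(X)=\inf_Y\limsup_{n\to\infty}n^{-1}\log g_Y(n),$$

where $Y$ runs over the finite modifications of $X$.

**Theorem 3.3.** *If $X$ is stationary and ergodic, then the infimum is attained and*

$$\gamma(X)=\max_\pm\lim_{n\to\infty}\frac{\Lambda_n^\pm}{n}=\max_\pm\sup_{n\ge1}\frac{\Lambda_n^\pm}{n}\le1 .$$

*If the marginal law is continuous, then $\gamma(X)=1$ if and only if $X$ has zero Kolmogorov–Sinai entropy.*

**Remark 3.3.** The formula in Theorem 3.3 is an equipartition statement. Its closest relatives are the results for log-optimal investment [1], source coding [8] and sets of states whose polars are closed under products [5]. Those results do not involve orthant bounds or prescribed marginals. The constant $e$ in Theorem 3.2 has the same origin as the factor $e$ for geometric means of dependent $p$-values [14]. Changes of dependence on a small event with marginals kept fixed are used in [4], in fixed dimension, to create tail dependence.

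## 4. SOME RESULTS ON ALMOST SURE LAWS AND PARTIAL SUMS

For continuous marginals, condition (3.1) decides whether WOD has any almost sure consequence.

**Theorem 4.1.** *Fix continuous laws $\mu_1,\mu_2,\dots$ and consider sequences with these marginals. The following are equivalent:*

(a) *$g$ satisfies (3.1);*

(b) *every Borel subset of $\mathbb R^{\mathbb N}$ that has probability one for all WOD sequences with coefficients $\mathcal O(g(n))$ has probability one for all sequences.*

*The implication (a)$\Rightarrow$(b) does not require continuity.*

The transition at $\beta=1$ is already visible in partial sums.

**Theorem 4.2.** *Let $\beta>0$, and let $X$ be WOD with coefficients $g_\beta$ and standard normal marginals. Then*

$$\limsup_{n\to\infty}\frac{|X_1+\dots+X_n|}{n\sqrt{2\log\log n}}\le\sqrt{\min\{\beta,1\}}\quad\text{almost surely.}$$

*For every $\beta>0$ there is such a sequence for which equality holds almost surely.*

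## 5. APPLICATION TO THE NEAREST NEIGHBOR ESTIMATOR

As in [3], take $t_{n,k}=k/n$ in (1.1) and $\theta_n=\lceil n^{1/2}\rceil$. Let $R_n^{[\mathrm{nne}]}(t)$ be the average of the observations at the $\theta_n$ design points closest to $t$, with ties broken by index.

**Theorem 5.1.** *Let $g$ satisfy (3.1), let $R$ be continuous at $t\in(0,1]$, and let $\mu$ be a law with mean zero. Consider error sequences that are WOD with coefficients $g$ and have common marginal $\mu$.*

(a) *There are such an error sequence, an integer $L$, and independent variables $\zeta_i$ with law $\mu$ for which*

$$R^{[\mathrm{nne}]}_{(Li)^2}(t)-R(t)-\zeta_i\to0\quad\text{almost surely.}$$

(b) *Let $s>1$. The bound*

$$R_n^{[\mathrm{nne}]}(t)-R(t)=o(n^{1/(2s)})\quad\text{almost surely}$$

*holds for all such error sequences if and only if $\int|x|^s\,d\mu<\infty$.*

**Remark 5.1.** Take $g=g_2$, $t=1$ and $\mu$ uniform on $\{-1,1\}$. Part (a) shows that Theorem 5.1 of [3] is false as stated.

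The exponential inequality on which it rests, Theorem 3.1 of [3], also fails. Its proof assumes $2\theta\Delta\le1$ and then substitutes the unconstrained minimizer $\theta$. For a single variable equal to $\pm1$ with probability $\delta/2$ each and to $0$ otherwise, it would bound $\delta$ by $2\exp\{-c\delta^{-1/(p-1)}\}$, where $p\in(1,2]$ is the moment order. This is impossible for small $\delta$.

## 6. CONCLUSION

Up to finitely many terms, WOD holds automatically once its coefficients pass a threshold. The threshold is $c_m^n$ for $m$-dependent sequences, $e^n$ for stationary ergodic sequences, superexponential growth for stationary sequences, and the Denjoy–Carleman boundary near $(\log n)^n$ in general. Beyond the last one, every almost sure theorem for WOD variables with given marginals and coefficients $\mathcal O(g)$ holds under arbitrary dependence.

We have not treated the case of equality in Theorem 3.2(iv), nor the necessity of the conditions for a fixed marginal law with atoms.

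## 7. APPENDIX

### 7.1. Proof of Lemma 2.1

For fixed $U$ with positive coordinates, $v\mapsto f_v(U)$ is bounded and upper semicontinuous. Hence $Q\mapsto f_Q(U)$ is upper semicontinuous under weak convergence. By (2.1) and Fatou's lemma, so is $Q\mapsto\mathbb E\log f_Q(U)$. The maximum is therefore attained by compactness. It is at most $n$ by (2.1), and the point mass at $(1,\dots,1)$ shows that it is non-negative. In particular, $K_n^\pm>0$ almost surely and $\log K_n^\pm$ is integrable.

Mixing the maximizer with a point mass at $v$ gives, for $0<r\le1/2$,

$$\mathbb E\Big[r^{-1}\log\big(1-r+rf_v(U^\pm)/K_n^\pm\big)\Big]\le0 .$$

The integrand is at least $-2$. Letting $r\to0$, Fatou's lemma yields $\mathbb E[f_v(U^\pm)/K_n^\pm]\le1$.

Let $O$ be a lower orthant with $\pi(O)>0$, and put $v_k=\mu_k(O_k)$. If $X_k\in O_k$, then $U_k^-\le v_k$. The indicator in (2.2) is thus at most $\pi(O)f_v(U^-)$, and (2.2) follows. Upper orthants are handled with $U^+$. If $\pi(O)=0$, the event in (2.2) is null. ∎

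### 7.2. Proof of Lemma 2.2

Let $Y$ be the modification, and define $U'$ from $Y$ as $U$ is defined from $X$. Let $f_Q^{(r)}$ be defined like $f_Q$, with the factors $k\le r$ omitted.

The event $\{U_k'\le v_k\}$ says that $Y_k$ lies in a half-line of measure at most $v_k$, and these half-lines all point in the same direction. Therefore $\mathbb Ef^{(r)}_{Q_n}(U')\le g(n)$. It follows that almost surely, for every $r$,

$$\sum_{n>r}\frac{f_{Q_n}^{(r)}(U')}{n^2g(n)}<\infty .$$

Almost surely there is an $r$ with $U_k=U_k'$ for all $k>r$. For this $r$ and $n>r$, we have $f_{Q_n}(U)\le f_{Q_n}^{(r)}(U')\prod_{k\le r}U_k^{-1}$. ∎

### 7.3. Proof of Lemma 2.3

We resample a random initial segment of $X$. The difficulty is to restore the marginals exactly while paying only a factor $e^{o(n)}$.

*Step 1: the segment.* Let $A_n=\{L_n\le G(n)\}$. By (2.2),

$$\mathbb P\big(A_n\cap\{(X_1,\dots,X_n)\in O\}\big)\le G(n)\pi(O). \tag{7.1}$$

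Taking $O=\mathbb R^n$ shows that $\liminf G(n)\ge1$.

Choose $n_0$ with $\mathbb P(\bigcup_{n>n_0}A_n^c)\le\epsilon^2/8$. Then choose $\eta\in(0,1)$ so that $A=\{U_k^+,U_k^-\ge\eta\text{ for all }k\le n_0\}$ has $\mathbb P(A^c)\le\epsilon^2/8$. If $n\le n_0$ and $A$ meets $\{(X_1,\dots,X_n)\in O\}$, then $\pi(O)\ge\eta^{n_0}$. So for $n\le n_0$ we may replace $A_n$ by $A$ and $G(n)$ by $\eta^{-n_0}$, and (7.1) remains true.

Let $N_0$ be the last $n$ for which $A_n$ fails, or $0$ if there is none. Put

$$r_k=\max\big\{\mathbb P(N_0\ge k)^{1/2},\ \epsilon/(2k)\big\}.$$

Then $r_1=\epsilon/2$ and $r_k\downarrow0$. Take a non-negative integer variable $N_1$, independent of $(X,N_0)$, with $\mathbb P(N_1\ge k)=r_k$. Set $N=\max\{N_0,N_1\}$. This variable is finite almost surely, and

$$r_k\le\mathbb P(N\ge k)\le r_k+r_k^2 .$$

In particular, $\mathbb P(N\ge1)\le\epsilon$.

Given $N\ge k$, the law of $X_k$ has density $\varphi_k(x)=\mathbb P(N\ge k\mid X_k=x)/\mathbb P(N\ge k)$ with respect to $\mu_k$. The numerator lies in $[r_k,1]$, so $1-r_k\le\varphi_k\le1/r_k$. Consequently,

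$$\varphi_k=(1-r_k)+r_k\psi_k,$$

where $\psi_k$ is a probability density bounded by $e^{\lambda_k}$, with $\lambda_k=2\log(1/r_k)$.

*Step 2: the new values.* We select the coordinates that use $\psi_k$ by systematic sampling [12]. Let $\xi$ be uniform on $[0,1)$, let $s_k=r_1+\dots+r_k$, and put

$$B_k=\lfloor\xi+s_k\rfloor-\lfloor\xi+s_{k-1}\rfloor\in\{0,1\}.$$

Then $\mathbb EB_k=r_k$ and $|\sum_{k\le n}(B_k-r_k)|\le1$ for all $n$. Since $\lambda_k$ is non-negative and non-decreasing, summation by parts gives the deterministic bound

$$\sum_{k\le n}B_k\lambda_k\le\rho_n:=\sum_{k\le n}r_k\lambda_k+2\lambda_n .$$

Here $\rho_n=o(n)$, because $r_k\lambda_k\to0$ and $\lambda_n\le2\log(2n/\epsilon)$.

Given $\xi$, let the $W_k$ be independent, with $\mu_k$-density $\psi_k$ if $B_k=1$ and density $1$ otherwise. Take $(\xi,W)$ independent of $(X,N_0,N_1)$. Then $W_k$ has density $\varphi_k$. For $l\le n$, the vector $(W_1,\dots,W_l)$ has density at most $e^{\rho_n}$ with respect to $\mu_1\otimes\dots\otimes\mu_l$.

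*Step 3: the modification.* Set $Y_k=W_k$ for $k\le N$ and $Y_k=X_k$ for $k>N$. By the definition of $\varphi_k$, the law of $Y_k$ is $\mu_k$.

Fix an orthant $O\subset\mathbb R^n$. For $l<n$ we have $\{N=l\}\subset A_n$. Applying (7.1) to $\mathbb R^l\times O_{l+1}\times\dots\times O_n$ and using the independence of $W$, we obtain

$$\mathbb P\big(N=l,\ (Y_1,\dots,Y_n)\in O\big)\le e^{\rho_n}G(n)\pi(O).$$

The event $\{N\ge n\}$ contributes at most $e^{\rho_n}\pi(O)$. Hence $g_Y(n)\le e^{\rho_n}(1+nG(n))$, which proves (a).

Under the hypothesis of (b), there is an $n_1$ with $g_Y(n)\le g(n)$ for $n>n_1$. Replace $Y_1,\dots,Y_{n_1}$ by variables with the same laws that are independent of each other and of $Y$. The new coefficient is $1$ for $n\le n_1$ and at most $g_Y(n)$ for $n>n_1$. ∎

### 7.4. Proof of Theorem 3.1

Lemma 2.2, applied to the maximizing measures, shows that (a) implies (b).

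Assume (b). Choose an increasing sequence $n_i$ such that

$$\mathbb P\Big(\sup_{n\ge n_i}n^{-1}\log(K_n/g(n))>1/i\Big)\le2^{-i},$$

and put $G(n)=g(n)e^{n/i}$ for $n_i\le n<n_{i+1}$. By the Borel–Cantelli lemma, $K_n\le G(n)$ eventually. Lemmas 2.1 and 2.3(a) give (a). ∎

### 7.5. Proof of Theorem 3.2: sufficiency

(i) For $b>0$,

$$\mathbb E\log_+(b/U_k)=\int_0^\infty\mathbb P(U_k<be^{-x})\,dx\le b .$$

Markov's inequality therefore gives

$$\mathbb P\Big(\sum_{k<2^{j+1}}\log_+\frac{e^2a_j}{U_k}>2^j\Big)\le2e^2a_j .$$

By (3.1), almost surely only finitely many of these events occur. For large $j$ and $2^j\le n<2^{j+1}$ it follows that

$$\prod_{k\le n}U_k^{-1}\le e^{-n}a_j^{-n}\le e^{-n}g(n).$$

This holds for both signs. By (2.1),

$$K_n\le e^{-n}g(n)\quad\text{for all large }n,\text{ almost surely,} \tag{7.2}$$

and Lemma 2.3(b) applies.

(ii), (iii) By Birkhoff's theorem, $n^{-1}\sum_{k\le n}\log(1/U_k)$ converges almost surely to a finite limit. In the ergodic case the limit is at most $1$. Under the respective hypotheses, (2.1) gives $K_n\le e^{-\delta n}g(n)$ eventually, for some non-random $\delta>0$. Apply Lemma 2.3(b).

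(iv) Put $d=m+1$. Let $\xi_k$ be independent uniform variables, independent of $X$, and define

$$V_k^-=\mu_k((-\infty,X_k))+\xi_k\,\mu_k(\{X_k\}),\qquad V_k^+=1-V_k^- .$$

Each of these sequences has uniform marginals and is independent along every residue class modulo $d$. Also $V_k^\pm\le U_k^\pm$. Let

$$L_n^\pm=\prod_{k\le n}\big(d\,(V_k^\pm)^{d-1}\big)^{-1/d}.$$

We apply Hölder's inequality over the $d$ residue classes, a standard device for such variables (see [7]). For $v\in[0,1]^n$ it yields

$$\mathbb E\Big[(L_n^\pm)^{-1}\prod_{k\le n}\mathbb I(V_k^\pm\le v_k)\Big]\le\prod_{k\le n}\Big(\int_0^{v_k}d\,u^{d-1}\,\mathrm du\Big)^{1/d}=\prod_{k\le n}v_k .$$

Taking $v_k=\mu_k(O_k)$ shows that $L_n=\max\{L_n^+,L_n^-\}$ satisfies (2.2). By the strong law on each residue class,

$$n^{-1}\log L_n\to(d-1-\log d)/d=\log c_m\quad\text{almost surely.}$$

Lemma 2.3(b) completes the proof. ∎

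### 7.6. Proof of Theorem 3.2: necessity

In each case we construct uniform variables $U_k$ for which the conclusion of Lemma 2.2 fails with positive probability. For continuous distribution functions $F_k$, the sequence $X_k=F_k^{-1}(U_k)$ has $U_k^-=U_k$, which gives the assertion about marginals. Measures $Q_n$ that are not specified are arbitrary.

(i) Let $\xi_0,\xi_1,\dots$ be independent standard exponential variables, and put

$$\eta_i=\inf_{j\ge i}2^{j-i+1}\xi_j,\qquad U_k=1-e^{-\eta_{i(k)}},\qquad i(k)=\lfloor\log_2k\rfloor .$$

The rates $2^{-(j-i+1)}$ sum to one. So $\eta_i$ is standard exponential and $U_k$ is uniform. Note that this sequence does not depend on $g$.

Suppose $\sum a_j=\infty$, and let $n_j$ attain the maximum defining $a_j$. Since $a_j\le1$, the second Borel–Cantelli lemma shows that almost surely $\xi_j\le a_j/16$ for infinitely many $j$. For such $j$ and all $k\le n_j$,

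$$U_k\le v_k:=\min\{1,\ 2^{j-i(k)}a_j/8\}.$$

We have $\sum_{k\le n_j}(j-i(k))=\sum_{i<j}2^i(j-i)\le2n_j$, and hence

$$\prod_{k\le n_j}v_k\le(a_j/2)^{n_j}=2^{-n_j}/g(n_j).$$

Let $Q_{n_j}$ be the point mass at this vector $v$. Then

$$f_{Q_n}(U)\ge2^ng(n)\quad\text{infinitely often, almost surely.} \tag{7.3}$$

(ii) Suppose $g(n)\le M^n$ infinitely often. Let $U_k=U_1$ for all $k$, and let $v_k=1/(2M)$. On the event $\{U_1\le1/(2M)\}$ we have $f_v(U)=(2M)^n\ge2^ng(n)$ infinitely often.

(iii) Suppose $\liminf g(n)^{1/n}\le e$. We use a rotation whose angle is very well approximated by rationals. By Stirling's formula,

$$\prod_{i=0}^{q-1}\frac{i+1/4}{q}=\frac{\Gamma(q+1/4)}{\Gamma(1/4)\,q^q}=\mathcal O(q^{-1/4}e^{-q}).$$

Fix $q_0$ such that this product is at most $e^{-q-2}$ for $q\ge q_0$.

Start with $I_0=[0,1]$ and $n_0=0$. Given a non-degenerate closed interval $I_{j-1}$, choose a reduced fraction $p_j/q_j$ in its interior with $q_j\ge q_0$. By the hypothesis on $g$, we can choose $n_j>n_{j-1}$ with

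$$g(n_j)\le e^{n_j+n_j/q_j},\qquad q_j^{-1}e^{n_j/q_j-q_j-2}\ge n_j^3 .$$

Then choose a non-degenerate closed interval

$$I_j\subset I_{j-1}\cap\Big[\frac{p_j}{q_j},\ \frac{p_j}{q_j}+\frac1{8q_jn_j}\Big]$$

that omits the $j$th rational number in a fixed enumeration. The common point $\alpha$ of these intervals is irrational. With $\omega$ uniform on $[0,1)$, the sequence $U_k=\omega+k\alpha\bmod1$ is stationary and ergodic.

Fix $j$ and write $p,q,n$ for $p_j,q_j,n_j$. For $0\le i<q$ define

$$v_k^{(i)}=\frac{((i+kp)\bmod q)+1/4}{q},\qquad k\le n .$$

Any $q$ consecutive values of $k$ produce all residues modulo $q$, so

$$\prod_{k\le n}v_k^{(i)}\le e^{-(q+2)\lfloor n/q\rfloor}\le e^{-n-2n/q+q+2}.$$

Let $D_j$ be the event that $\omega\in[i/q,(i+1/8)/q]$ for some $i$. It has probability $1/8$. On this event, $U_k\le v_k^{(i)}$ for that $i$ and all $k\le n$. If $Q_n$ is uniform on the $q$ vectors $v^{(i)}$, then on $D_j$,

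$$f_{Q_n}(U)\ge q^{-1}e^{n+2n/q-q-2}\ge n^3g(n).$$

Finally, $\mathbb P(\limsup D_j)\ge1/8$.

(iv) Let $d=m+1$ and $U_k=\xi_{\lceil k/d\rceil}$, where the $\xi_i$ are independent and uniform. This sequence is $m$-dependent. Let $\nu$ put mass $1/d$ at $1$ and spread the remaining mass uniformly on $[0,1]$. Direct integration gives

$$\int_{[u,1]}\tau^{-d}\,\nu(\mathrm d\tau)=\frac1{d\,u^{d-1}} .$$

Let $Q_n$ be the law of the vector that equals $\tau_i$ on the $i$th complete block of length $d$ and equals $1$ elsewhere, where the $\tau_i$ are independent with law $\nu$. Then

$$f_{Q_n}(U)=\prod_{i\le n/d}\frac1{d\,\xi_i^{d-1}}=c_m^{\,n}e^{o(n)}\quad\text{almost surely.}$$

This is not $\mathcal O(n^2g(n))$ if $\liminf g(n)^{1/n}<c_m$. ∎

### 7.7. Proof of Theorem 3.3

Work on sequence space with the shift $\sigma$, and fix a sign. A product of mixtures on consecutive blocks is again a mixture. Hence $\Lambda_n^\pm$ is superadditive, and $\Lambda_n^\pm/n$ converges to $\gamma^\pm=\sup_n\Lambda_n^\pm/n\le1$.

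Put $w(l)=1/(l(l+1))$ and

$$M_n=\sum_{l_1+\dots+l_r=n}\ \prod_{i=1}^r w(l_i)\,K_{l_i}^\pm\circ\sigma^{l_1+\dots+l_{i-1}},$$

where the sum is over all compositions of $n$. The sum of the weights $\prod_iw(l_i)$ is a renewal probability, so it is at most one. Thus, for some probability measure $Q_n$,

$$w(n)K_n^\pm\le M_n\le f_{Q_n}(U^\pm). \tag{7.4}$$

In particular, $\log M_n$ is integrable and $\Lambda_n^\pm+\log w(n)\le\mathbb E\log M_n\le\Lambda_n^\pm$. Keeping only compositions with a cut at $n$ gives $M_{n+l}\ge M_n\cdot M_l\circ\sigma^n$. Kingman's theorem [9] now shows that $n^{-1}\log M_n\to\gamma^\pm$ almost surely.

By Lemma 2.2 and the right side of (7.4), $\gamma(X)\ge\max_\pm\gamma^\pm$. By Theorem 3.1 and the left side, some modification attains this value.

Now let the marginal be continuous. For $q\ge2$ put $J_k=\lceil qU_k\rceil$, and let $h_q=\lim n^{-1}H(J_1,\dots,J_n)$, where $H$ denotes Shannon entropy. For either sign, the entropy of $X$ is $\sup_qh_q$.

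Suppose this entropy is zero. Take $Q$ to be the law of $(J_1/q,\dots,J_n/q)$, and retain in $f_Q(U)$ only the atom corresponding to the observed values. This gives

$$\Lambda_n^\pm\ge n\,\mathbb E\log(q/J_1)-H(J_1,\dots,J_n).$$

So $\gamma^\pm\ge\mathbb E\log(q/J_1)$, which tends to $1$ as $q\to\infty$.

Conversely, suppose $\gamma^\pm=1$ for one of the signs. Let $Q$ be the corresponding maximizer in dimension $n$. Given $(U_1,\dots,U_n)$, draw $V$ from the law $f_v(U)Q(dv)/K_n^\pm$. Then $U_k\le V_k\le1$. The mutual information $I_n$ between $(U_1,\dots,U_n)$ and $V$ is at most the mean relative entropy of this conditional law with respect to $Q$. That is,

$$I_n\le\sum_{k\le n}\mathbb E\log(1/V_k)-\Lambda_n^\pm .$$

Since $\mathbb E\log(1/U_k)=1$ and $\log(V_k/U_k)\ge V_k-U_k$, we obtain

$$I_n+\sum_{k\le n}\mathbb E(V_k-U_k)\le n-\Lambda_n^\pm=o(n).$$

For every $\eta>0$,

$$\mathbb P(\lceil qV_k\rceil\ne J_k)\le q\eta+\eta^{-1}\mathbb E(V_k-U_k).$$

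The average of these error probabilities over $k\le n$ therefore tends to zero. Fano's inequality and the concavity of the binary entropy give

$$H(J_1,\dots,J_n)\le I_n+\sum_{k\le n}H(J_k\mid V_k)=o(n).$$

Hence $h_q=0$ for every $q$. ∎

### 7.8. Proof of Theorem 4.1

Assume (3.1). Let $B$ be a set as in (b), and let $X$ have the given marginals. By (7.2) and Lemma 2.3(a), there is a sequence $Y$ with the same marginals, $g_Y(n)=\mathcal O(g(n))$ and $\mathbb P(Y=X)\ge1-\epsilon$. Thus $\mathbb P(X\in B)\ge1-\epsilon$ for every $\epsilon>0$.

If (3.1) fails, take the measures $Q_n$ in (7.3), and let $B$ be the set of paths on which $f_{Q_n}(U^-)=\mathcal O(n^2g(n))$. By Lemma 2.2, it has probability one for every WOD sequence with the given marginals and coefficients $\mathcal O(g(n))$. It has probability zero for the sequence constructed in Section 7.6(i). ∎

### 7.9. Proof of Theorem 4.2

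Write $S_n=X_1+\dots+X_n$. Lemma 2.4 gives $\mathbb P(|S_n|>x)\le2g_\beta(n)e^{-x^2/(2n)}$. This is summable for $x=n\sqrt{2\beta'\log\log n}$ with $\beta'>\beta$, which proves the bound $\sqrt\beta$.

For the bound $1$, let $b>1$ and $x_j=\sqrt{2b\log j}$. Then $\mathbb E(|X_k|-x_j)_+\le j^{-b}$, so

$$\mathbb P\Big(\sum_{k<2^{j+1}}(|X_k|-x_j)_+>2^j\Big)\le2j^{-b}.$$

Almost surely, $|S_n|\le n(x_j+1)$ for all large $j$ and $2^j\le n<2^{j+1}$. Now let $b\downarrow1$.

For sharpness, put $\kappa=\min\{\beta,1\}$, and let the $\zeta_j$ be independent standard normal variables. Define $\tau_j$ by $\mathbb P(|\zeta_j|>\tau_j)=j^{-\kappa}$, so that $\tau_j\sim\sqrt{2\kappa\log j}$. Choose $j_0$ with $\log((j-1)!)\ge2^{1/\kappa}j$ for all $j\ge j_0$.

Let the first $(j_0-1)!$ variables be independent. Construct the blocks $(j-1)!<k\le j!$, $j\ge j_0$, independently of these and of each other, as follows. If $|\zeta_j|\le\tau_j$, set $X_k=\zeta_j$ throughout the block. Otherwise, draw the $X_k$ independently from the normal law conditioned on $\{|x|>\tau_j\}$. All marginals are standard normal.

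Consider an orthant $O$ in $l$ coordinates of block $j$. In the first case, it can be hit only if each of its sides has normal measure at least $j^{-\kappa}/2$. In the second case, its conditional probability is at most $j^{\kappa l}\pi(O)$. In both cases the conditional probability is at most $(2j^\kappa)^l\pi(O)$. Multiplying over blocks, for $n$ in block $j$ we get

$$g_X(n)\le(2j^\kappa)^n\le(\log n)^{\kappa n}\le g_\beta(n).$$

For large $j$, $\mathbb P(\tau_j-1\le\zeta_j\le\tau_j)\ge j^{-\kappa}$. These independent events therefore occur infinitely often almost surely. When the $j$th occurs,

$$S_{j!}/j!\ge(1-1/j)(\tau_j-1)-|S_{(j-1)!}|/j! .$$

The last term tends to zero by the upper bound already proved. Since $\log\log j!\sim\log j$, the upper limit equals $\sqrt\kappa$. ∎

### 7.10. Proof of Theorem 5.1

The indices used at sample size $n$ satisfy $|k-nt|\le\theta_n$. By continuity of $R$, the estimation error is the average of the corresponding $e_k$ plus $o(1)$.

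(a) Take an integer $L>1/t$ and $n_i=(Li)^2$. Then

$$(n_{i+1}-n_i)t=L^2(2i+1)t>\theta_{n_i}+\theta_{n_{i+1}},$$

so the index sets used at the sizes $n_i$ are disjoint. Set $X_k=\zeta_i$ on the $i$th set, and give the remaining $X_k$ the law $\mu$. By Theorem 3.2(i), $X$ has a finite modification $\{e_k\}$ that is WOD with coefficients $g$. Almost surely its average over the $i$th set equals $\zeta_i$ for all large $i$.

(b) If $\int|x|^s\,d\mu=\infty$, then $|\zeta_i|>i^{1/s}$ infinitely often almost surely, and the sequence in (a) violates the bound.

Suppose the moment is finite. For $(i-1)^2<n\le i^2$ we have $\theta_n=i$, and all indices used lie in one set $T_i$ of at most $4i$ integers. For $\epsilon>0$, the absolute value of the averaged error is at most $\epsilon i^{1/s}+\Delta_i$, where

$$\Delta_i=\frac1i\sum_{k\in T_i}|e_k|\,\mathbb I(|e_k|>\epsilon i^{1/s}).$$

Markov's inequality and Fubini's theorem give

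$$\sum_{i\ge1}\mathbb P(\Delta_i>\epsilon i^{1/s})\le\frac4\epsilon\,\mathbb E\Big[|e_1|\sum_{i<(|e_1|/\epsilon)^s}i^{-1/s}\Big]\le\frac{4s}{s-1}\,\epsilon^{-s}\,\mathbb E|e_1|^s<\infty .$$

The Borel–Cantelli lemma completes the proof, since $\epsilon$ is arbitrary. ∎
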